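\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A short proof of asymptotic normality for the value of an estimated treatment rule with multistate processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outcome weighted learning can select a treatment rule from right-censored multistate data. \citet{Bak22} showed that the accompanying value estimator is asymptotically linear, uniformly over linear rules, and asymptotically normal at the estimated rule. In this article, we give a shorter proof of both statements. We expand the estimated outcome weights, which do not depend on the rule. Their error is controlled by one martingale identity, in which the size of the risk set cancels. The proof needs no Donsker class of hazard functions, no functional delta method, no limit theorem for the Nelson--Aalen estimator, and no preliminary theorem on risk consistency. It also removes the conditions of square-integrable total variation and bounded covariates, and the lower bound on the tuning parameter.
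\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) chooses a therapy from the baseline characteristics of a patient. In a chronic disease, the benefit of this choice may be measured by the time spent in each of several health states, weighted by the preferences of the patient. Building on \citet{Zhao12,Zhao15}, \citet{Bak22} developed outcome weighted learning for such outcomes. The main inferential result of that article, stated in its Theorems 3 and 4, justifies confidence intervals for the value of the estimated ITR. The difficulty is that one sample is used to estimate the weights, to select the rule, and to evaluate it.

The original proof treats the censoring hazard as an infinite-dimensional parameter. It shows that a class indexed by hazards and rules is Donsker, and then applies the functional delta method to the Nelson--Aalen estimator. Convergence of the estimated rule comes from a separate theorem on risk consistency, which requires further Donsker classes. We are aware of no other proof of the result.

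Related work on censored averages follows two main routes. The first expands Kaplan--Meier integrals into $U$-statistics \citep{Stute95}, and has been made uniform over classes of functions \citep{SGV05,ACP19}. The second uses martingales, which can reach the end of the support of the data \citep{Gill83,Akritas00}. For multistate data, \citet{Mao26} recently linearized the Aalen--Johansen estimator through an exact weighting identity, with a Donsker class of functions of bounded variation to control the remainder. The closest in outline to our argument is \citet{ACP19}. They linearize kernel-based weights and apply concentration inequalities for $U$-processes, on a region where the probability of being at risk is bounded below.

In this work, we use the fact that the weight of a patient involves the estimated hazard only while that patient is at risk. Averaging squared errors over patients therefore supplies an extra factor of the size of the risk set, and the denominator of the Nelson--Aalen estimator cancels. The resulting expansion of the weights serves all rules at once. Two familiar devices finish the proof: decoupling a double sum by averaging over subsets \citep[see][Section 6.1]{Ver18}, and locating the minimizer of a convex function from its values on a sphere \citep{AG82,HP93}.

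\section{Methodology}

\subsection{Notation and data}

The setting and the estimators are those of \citet{Bak22}. Let $X(t)$, $0\le t\le\tau<\infty$, be a process on $\{1,\ldots,S\}$, let $Z\in\mathbb{R}^p$ be the covariates, and let $A\in\{-1,1\}$ be the treatment. Each preference vector $w$ in a finite set $\mathcal{W}\subset[0,1]^S$ defines a benefit process $Y_w(t)=w_{X(t)}$. Let $T$ be the absorption time truncated at $\tau$, let $C$ be the censoring time, with cumulative hazard $\Lambda_0$, and put $\tilde T=T\wedge C$. The data $D_1,\ldots,D_n$ are independent copies, with law $P$, of
\[
D=\bigl(Z,\,A,\,\tilde T,\,I(T\le C),\,\{X(t)I(C\ge T\wedge t):t\le\tau\}\bigr).
\]
Throughout, $1/0=0$. Define
\[
N_i(t)=I(C_i\le t,\,C_i<T_i),\qquad J_i(t)=I(\tilde T_i\ge t),\qquad M_i(t)=N_i(t)-\int_0^tJ_i\,d\Lambda_0 .
\]
Write $\bar N$, $\hat y$ and $\bar M$ for the respective averages over $i$, and let $y(t)=P(\tilde T\ge t)$. The Nelson--Aalen estimator of $\Lambda_0$ is $\hat\Lambda_n(t)=\int_0^td\bar N/\hat y$.

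\subsection{Optimal ITR estimation}

The potential benefit processes $Y_w^*(\cdot;a)$, $a=\pm1$, are assumed to satisfy the following.
\begin{itemize}
\item[A1.] $Y_w=Y_w^*(\cdot;A)$.
\item[A2.] $A$ is independent of $\{Y_w^*(\cdot;1),Y_w^*(\cdot;-1),Z\}$.
\item[A3.] $0<\pi_0=P(A=1)<1$.
\end{itemize}
Put $g_i=A_i\pi_0+(1-A_i)/2$. The \emph{outcome weight} of patient $i$ is
\[
B_{i,w}=\int_0^\tau\zeta_{i,w}(t)\,dt,\qquad
\zeta_{i,w}(t)=g_i^{-1}Y_{i,w}(t)I(C_i\ge T_i\wedge t)\exp\{\Lambda_0(\tilde T_i\wedge t)\}.
\]
Its estimate $\hat B_{i,w}$ has $\hat\Lambda_n$ in place of $\Lambda_0$ and $\hat\pi_n=n^{-1}\sum_iI(A_i=1)$ in place of $\pi_0$.

Let $\mathcal{F}$ be the class of linear functions $f_\beta(Z)=\beta'\bar Z$, where $\bar Z=(1,Z')'$ and $\beta\in\mathbb{R}^{p+1}$. With the hinge loss $\phi(x)=\max(0,1-x)$, the surrogate risk and its penalized estimate are
\[
\mathcal{R}_{\phi,w}(\beta)=E\{B_w\phi(A\beta'\bar Z)\},\qquad
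Q_{n,w}(\beta)=\frac1n\sum_{i=1}^n\hat B_{i,w}\phi(A_i\beta'\bar Z_i)+\lambda_n|\beta|^2 .
\]
Let $\hat\beta_{n,w}$ minimize $Q_{n,w}$ and put $\hat f_{n,w}=f_{\hat\beta_{n,w}}$. The estimated ITR is $\sgn\hat f_{n,w}$, where $\sgn0=1$. Nothing below changes if the intercept is left out of the penalty.

\subsection{Estimation of the value function}

The value of a rule $d$ is $\mathcal{V}_w(d)=E\int_0^\tau Y_w^*\{t;d(Z)\}\,dt$. With $u_f(D)=I\{A=\sgn f(Z)\}$, the value estimator and its normalized error are
\[
\hat{\mathcal{V}}_{n,w}(\sgn f)=\frac1n\sum_{i=1}^n\hat B_{i,w}u_f(D_i),\qquad
G_{n,w}(f)=\sqrt n\,\{\hat{\mathcal{V}}_{n,w}(\sgn f)-\mathcal{V}_w(\sgn f)\}.
\]
Put $\gamma_j(t)=\int_0^tdM_j/y$. The first-order effect of patient $j$ on the weight of patient $i$ is given by the kernel
\[
K_w(D_i,D_j)=\int_0^\tau\zeta_{i,w}(t)\Bigl[\gamma_j(\tilde T_i\wedge t)-\frac{A_i}{g_i}\{I(A_j=1)-\pi_0\}\Bigr]dt .
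\]
In this notation, the influence function in Appendix B of \citet{Bak22} is
\[
\psi_{j,w}(f)=B_{j,w}u_f(D_j)-\mathcal{V}_w(\sgn f)+\int u_f(x)K_w(x,D_j)\,dP(x).
\]

\section{Theoretical Properties}

The regularity conditions are listed in Appendix A under their original labels. We begin with Theorem 3 of \citet{Bak22}, from which condition C2 has been removed.

\begin{theorem}
Assume A1--A3, C1 and C4, and let $w\in\mathcal{W}$. For every measurable $f$,
\[
\epsilon_{n,w}(f):=G_{n,w}(f)-\frac1{\sqrt n}\sum_{j=1}^n\psi_{j,w}(f)=o_p(1).
\]
Furthermore, $\sup_{f\in\mathcal{F}}|\epsilon_{n,w}(f)|=o_p(1)$, and $\{\psi_w(f):f\in\mathcal{F}\}$ is $P$-Donsker.
\end{theorem}

Appendix A.1 contains the proof. The second statement is Theorem 4 of \citet{Bak22}. Here C2 and the requirement $n\lambda_n\to\infty$ are removed, C3 is weakened to a moment condition, and $\lambda_n$ may depend on the data.

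\begin{theorem}
Assume A1--A3, C1, C4, C5 and $E|Z|^2<\infty$. Suppose that the minimizer $\tilde f_w$ in C5 satisfies $P\{\tilde f_w(Z)=0\}=0$ for each $w\in\mathcal{W}$, and that $0<\lambda_n=o_p(1)$. Then
\[
\max_{w\in\mathcal{W}}\bigl|G_{n,w}(\hat f_{n,w})-G_{n,w}(\tilde f_w)\bigr|=o_p(1).
\]
\end{theorem}

The proof, in Appendix A.2, does not use Theorem 1. By the two theorems and the multivariate central limit theorem, $\{G_{n,w}(\hat f_{n,w})\}_{w\in\mathcal{W}}$ converges in distribution to a centered normal vector with covariances $E\{\psi_{1,w}(\tilde f_w)\psi_{1,w'}(\tilde f_{w'})\}$. This is the limit behind the simultaneous confidence intervals of the original article.

\section{Discussion}

The simplification has three sources. First, identity \eqref{key} and a scalar Taylor bound replace the uniform consistency and functional limit theory of the Nelson--Aalen estimator, Hadamard differentiability, and the functional delta method. The estimated treatment probability is handled by the same Taylor bound. Second, decoupling turns the error of the weights into a fixed multiplier, so no class of hazard functions is needed. Third, convexity gives the convergence of the estimated rule directly. The results on Fisher and risk consistency in \citet[Theorems 1 and 2]{Bak22} are therefore not needed, and we do not revisit them.

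The only class whose entropy enters the proof is the class of half-spaces, on which the original proof also relies. Its classical central limit theorem is a special case of Theorem 1: without censoring and with $Y_w=I(A=1)$, the value estimator is $\tau$ times the empirical measure of $\{f\ge0\}$ in the treated arm. Everything that concerns the estimated weights or the estimated rule is proved below.

Finally, we do not assume that $y(\tau)>0$. The original conditions do not include this either, although the uniform consistency of $\hat\Lambda_n$ on $[0,\tau]$ invoked in the original proof can fail without it, for example if $T\le\tau/2$ and $C$ is exponential. The present proof covers such cases.

\section*{Appendix A: Proofs}

We use the following conditions, for each $w\in\mathcal{W}$.
\begin{itemize}
\item[C1.] $C$ is independent of $\{T,Y_w^*(\cdot;1),Y_w^*(\cdot;-1),A,Z\}$.
\item[C4.] $\Lambda_0$ is finite and continuous on $[0,\tau]$, with $\Lambda_0(0)=0$.
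\item[C5.] $\mathcal{R}_{\phi,w}$ has a minimizer $\tilde\beta_w$, with decision function $\tilde f_w$, and for every $\beta\ne\tilde\beta_w$,
\[
P\{B_w>0,\ (1-A\tilde\beta_w'\bar Z)(1-A\beta'\bar Z)<0\}>0 .
\]
\end{itemize}
The original display of C1 does not list $T$, but the condition is used in the above sense in \citet[Appendix A.1]{Bak22}; otherwise $\hat\Lambda_n$ need not estimate $\Lambda_0$. The probability in C5 is written there as a sum over $A=\pm1$, and the condition is adapted from \citet{Jiang08}. We do not need C2 (square-integrable total variation of $Y_w$) or C3 (a compact covariate space).

Since $\mathcal{W}$ is finite, we fix $w$ and drop it from the notation. Write $Ph=\int h\,dP$, $\mathbb{P}_nh=n^{-1}\sum_ih(D_i)$, $\mathbb{G}_n=\sqrt n(\mathbb{P}_n-P)$ and $\|h\|_2^2=Ph^2$. We rely on two textbook facts.
\begin{itemize}
\item[F1.] Take the filtration that reveals all the $T_i$ at time $0$ and the indicators $I(C_i\le t)$ at time $t$. Under C1 and C4, the $M_i$ are orthogonal martingales. For bounded predictable $H$, the integrals $\int_0^tH\,dM_i$ are centered and uncorrelated, with variances $E\int_0^tH^2J_i\,d\Lambda_0$ \citep[Chapters 1 and 2]{FH91}.
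\item[F2.] There is a constant $c_p$, depending only on $p$, such that for all $n$ and all $h\in L_2(P)$,
\begin{equation}\label{max}
E\sup_{f\in\mathcal{F}}|\mathbb{G}_n(hu_f)|\le c_p\|h\|_2 .
\end{equation}
For the norm $\|\cdot\|_2$, the class $\{hu_f:f\in\mathcal{F}\}$ is totally bounded and $\mathbb{G}_n$ is asymptotically equicontinuous on it \citep[Theorems 2.5.2, 2.6.7 and 2.14.1]{VW96}.
\end{itemize}
The theorems cited in F2 apply because $u_f$ is the indicator of a half-space, complemented when $A=-1$. These indicators form a pointwise measurable class of VC dimension at most $p+1$, and multiplication by $h$ preserves their covering bound relative to the envelope $|h|$.

Note that $0\le\zeta_i\le b:=e^{\Lambda_0(\tau)}/\min(\pi_0,1-\pi_0)$. On the event $\{C\ge T\wedge t\}$ we have $\tilde T\wedge t=T\wedge t$, and this event has probability $e^{-\Lambda_0(T\wedge t)}$ given $(T,Y,A,Z)$. Hence $P(Bu_f)=\int_0^\tau E\{Y(t)u_f/g\}\,dt=\mathcal{V}(\sgn f)$ by A1--A3. Thus, for all $f$,
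\begin{equation}\label{split}
G_n(f)=\mathbb{G}_n(Bu_f)+\frac1{\sqrt n}\sum_{i=1}^n(\hat B_i-B_i)u_f(D_i).
\end{equation}
The next lemma describes the errors $\hat B_i-B_i$. No rule appears in it.

\begin{lemma}
Under A3, C1 and C4:
\begin{itemize}
\item[(a)] $\sum_i(\hat B_i-B_i)^2=O_p(1)$;
\item[(b)] $n^{-1/2}\sum_i\bigl|\hat B_i-B_i-n^{-1}\sum_jK(D_i,D_j)\bigr|=o_p(1)$;
\item[(c)] $E\{K(D_1,D_2)\mid D_1\}=0$, $\kappa^2:=EK(D_1,D_2)^2<\infty$, and $E|K(D_1,D_1)|<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
For functions $v=(v_1,\ldots,v_n)$ on $[0,\tau]$, let $\|v\|_n^2=n^{-1}\sum_i\int_0^\tau v_i^2\,dt$. Define $\mathcal{I}(H)$ by
\[
\mathcal{I}_i(H)(t)=\int_0^{\tilde T_i\wedge t}H\,d\bar M=\int_0^tHJ_i\,d\bar M .
\]
If $H$ is bounded and predictable, so is $HJ_i$. By F1, this integral then has second moment $n^{-1}E\int_0^tH^2J_i\hat y\,d\Lambda_0$. Averaging over $i$ turns $J_i$ into a second factor $\hat y$, so
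\begin{equation}\label{key}
nE\|\mathcal{I}(H)\|_n^2=\int_0^\tau(\tau-s)\,E\bigl[\{H(s)\hat y(s)\}^2\bigr]\,d\Lambda_0(s).
\end{equation}
Put $\eta_i=A_i(\hat\pi_n-\pi_0)/g_i$, so that $\max_i|\eta_i|=O_p(n^{-1/2})$, and let
\[
r_i=\mathcal{I}_i(1/\hat y)-\log(1+\eta_i),\qquad \ell_i=\mathcal{I}_i(1/y)-\eta_i .
\]
Since $\hat y>0$ on $[0,\tilde T_i]$, we have $\mathcal{I}_i(1/\hat y)(t)=(\hat\Lambda_n-\Lambda_0)(\tilde T_i\wedge t)$. The definitions of $\hat B_i$ and $K$ now read
\[
\hat B_i=\int_0^\tau\zeta_ie^{r_i}\,dt,\qquad \frac1n\sum_jK(D_i,D_j)=\int_0^\tau\zeta_i\ell_i\,dt .
\]

(a) Taking $H=1/\hat y\le n$ in \eqref{key} gives $\|r\|_n=O_p(n^{-1/2})$. Also $m:=\sup_{i,t}|r_i(t)|=O_p(1)$, because $\hat\Lambda_n$ is nondecreasing and $E\hat\Lambda_n(\tau)\le\Lambda_0(\tau)$ by F1. From $|e^x-1|\le|x|e^{|x|}$ we get
\[
\sum_i(\hat B_i-B_i)^2\le b^2\tau e^{2m}\,n\|r\|_n^2=O_p(1).
\]

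(b) Since $|e^x-1-x|\le x^2e^{|x|}$, the expression in (b) is at most
\[
b\sqrt n\,\bigl(e^m\|r\|_n^2+\sqrt\tau\,\|r-\ell\|_n\bigr).
\]
The first term is $O_p(n^{-1/2})$, and $\max_i|\log(1+\eta_i)-\eta_i|=O_p(n^{-1})$. It remains to show that $\sqrt n\,\|\mathcal{I}(1/\hat y-1/y)\|_n=o_p(1)$. Fix $\varepsilon>0$ and take $H=(1/\hat y-1/y)I(ny\ge\varepsilon)$. As $n\hat y(s)$ is binomial,
\[
E\{(H\hat y)^2\}\le I(ny\ge\varepsilon)\,E\{(1-\hat y/y)^2\}\le\frac{I(ny\ge\varepsilon)}{ny}.
\]
This is at most $1/\varepsilon$ and tends to zero at every $s$. By bounded convergence, \eqref{key} tends to zero. Moreover, $\mathcal{I}(H)=\mathcal{I}(1/\hat y-1/y)$ unless $y(\tilde T_i)<\varepsilon/n$ for some $i$. That event has probability at most $\varepsilon$, because the survival function $y$ of $\tilde T$ satisfies $P\{y(\tilde T)<a\}\le a$. As $\varepsilon$ is arbitrary, (b) follows.

(c) Almost surely $y(\tilde T_1)>0$. Given $D_1$, F1 shows that $\gamma_2(\tilde T_1\wedge t)$ has mean zero and variance $\int_0^t(J_1/y)\,d\Lambda_0$, whose expectation is at most $\Lambda_0(\tau)$. Also
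\[
E\sup_t|\gamma_1(t)|\le E\int_0^\tau\frac{dN_1+J_1\,d\Lambda_0}{y}\le2\Lambda_0(\tau).
\]
The other factors in $K$ are bounded, and $I(A_2=1)-\pi_0$ is centered.
\end{proof}

\subsection*{A.1\quad Proof of Theorem 1}

We prove the first two assertions together. Suprema are taken either over $\mathcal{F}$ or over a single measurable $f$. In the latter case \eqref{max} holds with constant $1$, by computing a variance.

By \eqref{split} and Lemma 1(b), uniformly in $f$,
\[
\epsilon_n(f)=n^{-3/2}\sum_{i,j}a_{ij}(f)+o_p(1),\qquad
a_{ij}(f)=u_f(D_i)K(D_i,D_j)-P\{u_fK(\cdot,D_j)\}.
\]
By Lemma 1(c), $E\sup_f|\sum_ia_{ii}(f)|=O(n)$. For $i\ne j$, a quarter of the subsets of $\{1,\ldots,n\}$ contain $i$ but not $j$. Therefore
\[
\sum_{i\ne j}a_{ij}(f)=\frac4{2^n}\sum_{\sigma\subset\{1,\ldots,n\}}\ \sum_{i\in\sigma}\{(h_\sigma u_f)(D_i)-P(h_\sigma u_f)\},\qquad
h_\sigma=\sum_{j\notin\sigma}K(\cdot,D_j).
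\]
The function $h_\sigma$ is independent of $(D_i)_{i\in\sigma}$, and $E\|h_\sigma\|_2^2\le n\kappa^2$ by Lemma 1(c). Apply \eqref{max} to each inner sum, conditionally on $(D_j)_{j\notin\sigma}$. This gives
\[
E\sup_f\Bigl|\sum_{i\ne j}a_{ij}(f)\Bigr|\le4c_p\sqrt n\,\max_\sigma E\|h_\sigma\|_2\le4c_p\kappa n .
\]
Hence $\sup_f|\epsilon_n(f)|=o_p(1)$.

For the Donsker property, we use the standard criterion: finite-dimensional convergence, together with asymptotic equicontinuity for a totally bounded semimetric \citep[Theorems 1.5.4 and 1.5.7]{VW96}. The former holds because each $\psi(f)$ is centered and square integrable. For the latter, take $\rho(f_1,f_2)=\|u_{f_1}-u_{f_2}\|_2$, which is totally bounded on $\mathcal{F}$ by F2, and write
\[
\frac1{\sqrt n}\sum_j\psi_j(f)=\mathbb{G}_n(Bu_f)+n^{-1/2}P(h_\emptyset u_f).
\]
The first term is asymptotically $\rho$-equicontinuous by F2, since $B$ is bounded. By the Cauchy--Schwarz inequality, the second is $\rho$-Lipschitz with constant $n^{-1/2}\|h_\emptyset\|_2=O_p(1)$. \qed

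\subsection*{A.2\quad Proof of Theorem 2}

We first show that $\hat\beta_n\to\tilde\beta$ in probability. Let $\beta\ne\tilde\beta$. On the event in C5, the numbers $A\beta'\bar Z$ and $A\tilde\beta'\bar Z$ lie strictly on opposite sides of the kink of $\phi$, so the convexity inequality for $\phi$ is strict. Thus
\[
\mathcal{R}_\phi(\tilde\beta)\le\mathcal{R}_\phi\{(\beta+\tilde\beta)/2\}<\{\mathcal{R}_\phi(\beta)+\mathcal{R}_\phi(\tilde\beta)\}/2,
\]
and $\mathcal{R}_\phi(\beta)>\mathcal{R}_\phi(\tilde\beta)$. Fix $\delta>0$. Since $\mathcal{R}_\phi$ is Lipschitz, its minimum on the sphere $|\beta-\tilde\beta|=\delta$ exceeds $\mathcal{R}_\phi(\tilde\beta)$.

By Lemma 1(a) and the Cauchy--Schwarz inequality, $n^{-1}\sum_i|\hat B_i-B_i||\bar Z_i|=o_p(1)$. As $\phi(A\beta'\bar Z)\le(1+|\beta|)|\bar Z|$ and $\lambda_n=o_p(1)$, the law of large numbers gives $Q_n(\beta)\to\mathcal{R}_\phi(\beta)$ in probability for each $\beta$. On the ball $|\beta-\tilde\beta|\le\delta$, the Lipschitz constant of $Q_n$ is at most
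\[
n^{-1}\sum_i\hat B_i|\bar Z_i|+2\lambda_n(|\tilde\beta|+\delta)=O_p(1),
\]
so a finite net makes the convergence uniform there. With probability tending to one, therefore, $Q_n>Q_n(\tilde\beta)$ on the sphere, and by convexity everywhere outside it. Hence $P(|\hat\beta_n-\tilde\beta|\ge\delta)\to0$.

Now let $I_\delta$ be the indicator of $\{|\tilde f(Z)|\le\delta|\bar Z|\}$. If $|\hat\beta_n-\tilde\beta|<\delta$, then $\hat f_n$ and $\tilde f$ have the same sign wherever $I_\delta=0$. In that case \eqref{split} and the Cauchy--Schwarz inequality give
\[
|G_n(\hat f_n)-G_n(\tilde f)|\le2\sup_{f\in\mathcal{F}}|\mathbb{G}_n(BI_\delta u_f)|+L_n(\mathbb{P}_nI_\delta)^{1/2},
\]
where $L_n=\{\sum_i(\hat B_i-B_i)^2\}^{1/2}=O_p(1)$ by Lemma 1(a). By \eqref{max} and Markov's inequality, for all $\varepsilon,L>0$,
\[
\limsup_nP\{|G_n(\hat f_n)-G_n(\tilde f)|>\varepsilon\}\le\limsup_nP(L_n>L)+\frac{2c_pb\tau+L}{\varepsilon}\,(PI_\delta)^{1/2}.
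\]
As $\delta\downarrow0$, we have $PI_\delta\to P\{\tilde f(Z)=0\}=0$. Letting $\delta\downarrow0$ and then $L\to\infty$ completes the proof. \qed

\end{document}
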